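# Optimal rates of estimation for discretely observed diffusion processes with arbitrary long-time behaviour

Claude

*Autonomous unpublished manuscript*

**Abstract** A scalar diffusion with unknown multipliers in the drift and the diffusion coefficient is sampled at equidistant times. Under a growth condition that allows discontinuous and unbounded drifts, we prove an exponential deviation bound for the maximum likelihood estimator, together with a matching lower bound on the rates. Both hold for every sample size and every small step, whether the process is ergodic, null recurrent or transient. The drift rate is given by an explicit statistic, which can be of smaller order than the information in the continuous path. If the step tends to zero, however slowly, the log-likelihood has a quadratic expansion. Under a further condition on the coefficients, the drift estimator is equivalent to the one computed from the continuous path.

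**Keywords** Non-ergodic diffusions · Discrete observations · Maximum likelihood · Optimal rates · Hellinger distance

## 1 Introduction

### 1.1 Model

Let $X$ solve

$$dX_t=\mu U(X_t)\,dt+\sqrt\sigma\,V(X_t)\,dW_t, \tag{1}$$

where $U$ and $V>0$ are known Borel functions and $W$ is a Wiener process. The parameter $\vartheta=(\mu,\sigma)$ ranges over a compact rectangle $\Theta=\Xi\times\Pi\subset\mathbb R\times(0,\infty)$ with non-empty interior. Its true value is $\vartheta_0$, and $P=P_{\vartheta_0}$. The initial value is independent of $W$, with an arbitrary law that does not involve $\vartheta$. The data are $X_0,X_h,\dots,X_{nh}$, where $h=h_n$, and we put $T_n=nh$.

The function $V$ will be Lipschitz. With $F(x)=\int_0^x dz/V(z)$, the process $Y=F(X)$ then satisfies

$$dY_t=(\mu g+\sigma b)(Y_t)\,dt+\sqrt\sigma\,dW_t,\qquad g=\frac UV\circ F^{-1},\quad b=-\frac12V'\circ F^{-1}. \tag{2}$$

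We write $f_i=f(Y_{ih})$ for any function $f$, and $\sum_i$ for the sum over $0\le i\le n-1$. If the whole path were observed, the information on $\mu$ would be $I_n/\sigma_0$ and the maximum likelihood estimator (MLE) would be $\mu_n^c$, where

$$I_n=\int_0^{T_n}g(Y_t)^2dt,\qquad \mu_n^c=\frac1{I_n}\int_0^{T_n}\frac{U}{V^2}(X_t)\,dX_t=\mu_0+\frac{\sqrt{\sigma_0}}{I_n}\int_0^{T_n}g(Y_t)\,dW_t. \tag{3}$$

### 1.2 Parametric inference without ergodicity

For ergodic diffusions the optimal rates are $(\sqrt{T_n},\sqrt n)$; see Kessler (1997) and Gobet (2002). Nguyen (2026) proves efficiency of the exact MLE for smooth multivariate ergodic models when $h_n$ decays polynomially. Ning and Shimizu (2026) treat the drift of the ergodic CKLS model with no such restriction.

Jacod (2006) obtained the rates $(\sqrt{T_n},\sqrt n)$ without recurrence, under identifiability conditions. Shimizu (2012a) allowed general rates in model (1). He weighted a local Gaussian contrast by $C(x)^{-k}$, where the function $C\ge1$ dominates $|U|+|V|$. His rates are $(\sqrt{\beta_{n,k}},\sqrt{\gamma_{n,k}/h_n})$, where $\beta_{n,k}$ and $\gamma_{n,k}$ are the orders of

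$$\int_0^{T_n}\frac{U^2}{V^2C^k}(X_t)\,dt\quad\text{and}\quad\int_0^{T_n}\frac{dt}{C^k(X_t)}.$$

His theorems assume a law of large numbers and balance conditions between $n$ and $h_n$. In transient models the weights can discard most of the information, and he posed the problem of finding a contrast whose minimizer is always rate-optimal.

Sharper non-ergodic results exist in particular settings. Shimizu (2012b) treats the explosive Ornstein–Uhlenbeck process. Ben Alaya et al. (2020) and Tran and Ngô (2022) give local likelihood expansions for drift parameters. Jeong and Park (2013) study the MLE in non-stationary models when the step is small relative to the horizon.

We solve Shimizu's problem for the class of coefficients in Sect. 2, which contains all his non-ergodic examples. The contrast is the exact likelihood. No recurrence, moment, law of large numbers or balance condition is assumed. We also identify the optimal drift rate, which is not always the order of $\sqrt{I_n}$, even for smooth coefficients.

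Several of our tools are known. The density estimates use the parametrix method (McKean and Singer 1967), centred on a regularized flow as in Menozzi et al. (2021), and an inequality of Glaeser (1963). The passage from Hellinger bounds to the MLE follows Ibragimov and Has'minskii (1981). Reversibility was used for inference by Hansen and Scheinkman (1995). At a fixed step, Gobet et al. (2004) showed that the data see the drift only through a weak norm. The score is represented as a conditional expectation in Sect. 6.2.4, a classical device also used by Ning and Shimizu (2026).

Section 2 introduces the class and Sect. 3 states the results. Examples are in Sect. 4, remarks in Sect. 5, and proofs in Sect. 6 and Appendix A.

## 2 A class of diffusion processes

**Definition 1** Let $L\ge1$. We write $(U,V)\in\mathcal C(L)$ if there is a function $V_0>0$ such that $V$ and $V_0$ are $L$-Lipschitz, $L^{-1}\le V/V_0\le L$, and

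$$\left|\frac{U}{V_0}(x)-\frac U{V_0}(y)\right|\le L\left(1+\left|\int_x^y\frac{dz}{V_0(z)}\right|\right),\qquad x,y\in\mathbb R .$$

The drift in (2) then has linear growth, so (1) has a non-exploding solution that is unique in law.

*Example 1* Let $V$ be Lipschitz and comparable to $V_0=(1+x^2)^{a/2}$ for some $a\in[0,1]$. Let $U=U_1+U_2$, with $U_1$ Lipschitz and $U_2/V$ bounded. The derivative of $U_1/V_0$ with respect to $\int dz/V_0$ is $U_1'-U_1V_0'/V_0$, which is bounded. Hence $(U,V)\in\mathcal C(L)$ for some $L$. This covers all Lipschitz models in which $V$ is bounded above and away from zero, as well as the drifts $|x|^\kappa$, $0<\kappa<1$, and $\operatorname{sgn}x$.

*Example 2* Let $V>0$ be any Lipschitz function. The choice $V_0=V$ works if $U/V$ is bounded, or if $U$ is Lipschitz and $UV'/V$ is bounded.

Let $G$ be a primitive of $g$, and define

$$\omega(y)^2=\frac32\min_{k\in\mathbb R}\int_{-1}^1\{G(y+\sqrt h\,z)-k\}^2dz,\qquad K_n=\sum_i\omega_i^2 . \tag{4}$$

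The statistic $K_n$ is our measure of information. Where $g$ is nearly constant on the scale $\sqrt h$, we have $\omega^2\approx hg^2$, so $K_n$ resembles a Riemann sum for $I_n$. Faster oscillations of $g$ are damped in (4).

**Definition 2** For numbers $\beta_n\ge1$, we write $X\in\mathcal D(\beta_n)$ if $K_n/\beta_n$ and $\beta_n/K_n$ are tight under $P$.

## 3 M-estimator and its properties

Let $p_\vartheta(x,y)$ be the transition density of $Y$ over time $h$. Let $\hat\vartheta_n=(\hat\mu_n,\hat\sigma_n)$ be any measurable minimizer over $\Theta$ of

$$Q_n(\vartheta)=-\sum_i\log p_\vartheta(Y_{ih},Y_{(i+1)h}).$$

The likelihood ratio and the normalized error are

$$\mathbb L_n(\vartheta)=e^{Q_n(\vartheta_0)-Q_n(\vartheta)},\qquad \mathcal R_n(\vartheta)=K_n(\mu-\mu_0)^2+n(\sigma-\sigma_0)^2 .$$

### 3.1 Assumptions

**Assumption A** $(U,V)\in\mathcal C(L)$.

The next assumption is used only in Theorem 4.

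**Assumption B** Definition 1 holds with $V_0=V$, and one of the following is true.

(B1) $g$ is uniformly continuous and $T_n=O(\beta_n)$.

(B2) $g(y)\ne0$ for large $|y|$, and $g(y+z)/g(y)\to1$ as $|y|\to\infty$ and $z\to0$ jointly.

### 3.2 Results for finite samples

**Theorem 1** *Under Assumption A there are $h_0,c,C>0$, depending only on $L$ and $\Theta$, such that for all $h\le h_0$, $n\ge1$, $\vartheta_0\in\Theta$, $\beta\ge1$ and $r>0$,*

$$P\{\mathcal R_n(\hat\vartheta_n)\ge r,\ \beta\le1+K_n\le2\beta\}\le Ce^{-cr}, \tag{5}$$

$$P\{\mathcal R_n(\hat\vartheta_n)\ge r+C\log\log(3+K_n)\}\le Ce^{-cr}. \tag{6}$$

*In particular, if $h_n\le h_0$ and $X\in\mathcal D(\beta_n)$, then*

$$\left(\sqrt{\beta_n}(\hat\mu_n-\mu_0),\ \sqrt n(\hat\sigma_n-\sigma_0)\right)\quad\text{is tight.}$$

Neither rate can be improved.

**Theorem 2** *Under Assumption A there is $c>0$, depending only on $L$ and $\Theta$, with the following property. Suppose that $h\le h_0$, that $P(1+K_n\le\beta)\ge1/2$, and that $\vartheta_1\in\Theta$ satisfies $\beta(\mu_1-\mu_0)^2+n(\sigma_1-\sigma_0)^2\le c$. Then every estimator $\tilde\mu$ satisfies*

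$$\max_{j=0,1}P_{\vartheta_j}\left\{|\tilde\mu-\mu_j|\ge\tfrac12|\mu_1-\mu_0|\right\}\ge\tfrac18 .$$

*The same holds with $\sigma$ in place of $\mu$.*

### 3.3 Results for a vanishing step

Put $D_n=\operatorname{diag}(\sqrt{\beta_n},\sqrt n)$ and $S_{(i)}=\nabla_\vartheta\log p_{\vartheta_0}(Y_{ih},Y_{(i+1)h})$, and let

$$\Delta_n=D_n^{-1}\sum_iS_{(i)},\qquad\Gamma_n=D_n^{-1}\sum_iE\big[S_{(i)}S_{(i)}^\top\mid Y_{ih}\big]D_n^{-1}.$$

**Theorem 3** *Suppose Assumption A, $\vartheta_0\in\operatorname{int}\Theta$, $h_n\to0$, $\beta_n\to\infty$ and $X\in\mathcal D(\beta_n)$. Then $\Delta_n$, $\Gamma_n$ and $\Gamma_n^{-1}$ are $O_P(1)$. Uniformly for $u$ in compact sets,*

$$\log\mathbb L_n(\vartheta_0+D_n^{-1}u)=u^\top\Delta_n-\tfrac12u^\top\Gamma_nu+o_P(1). \tag{7}$$

*Moreover, $D_n(\hat\vartheta_n-\vartheta_0)=\Gamma_n^{-1}\Delta_n+o_P(1)$.*

*Remark 1* Suppose that $(\Delta_n,\Gamma_n)$ converges in law to $(\Gamma^{1/2}N,\Gamma)$, with $N$ standard normal and independent of $\Gamma$. Then (7) is local asymptotic mixed normality, and $\hat\vartheta_n$ attains the bound in the convolution theorem of Jeganathan (1982).

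**Theorem 4** *Suppose Assumptions A and B, $\vartheta_0\in\operatorname{int}\Theta$, $h_n\to0$ and $\beta_n\to\infty$. Suppose that $I_n/\beta_n$ and $\beta_n/I_n$ are tight. Then $K_n/I_n\to1$ in probability, and*

$$\Gamma_n=\operatorname{diag}\left(\frac{I_n}{\sigma_0\beta_n},\frac1{2\sigma_0^2}\right)+o_P(1),$$

$$\sqrt{\beta_n}\,(\hat\mu_n-\mu_n^c)\xrightarrow{P}0,\qquad\sqrt n(\hat\sigma_n-\sigma_0)\xrightarrow{\mathcal D}\mathcal N(0,2\sigma_0^2).$$

Thus every limit law for $\sqrt{\beta_n}(\mu_n^c-\mu_0)$ carries over to discrete data, however slowly $h_n\to0$.

## 4 Examples

In this section $\vartheta_0\in\operatorname{int}\Theta$, $h_n\to0$ and $T_n\to\infty$. Unless stated otherwise, $V=1$.

### 4.1 Null-recurrent models

Let $U(x)=x/(1+x^2)$ and $\lambda=1/2-\mu_0/\sigma_0\in(0,1)$. Then $T_n^{-\lambda}I_n$ converges in law to a positive multiple of a Mittag-Leffler variable (Höpfner and Kutoyants 2003). Condition (B2) holds, so Theorem 4 applies with $\beta_n=T_n^\lambda$. Shimizu (2012a, Sect. 4.2) obtains tightness at these rates under the condition $nh_n^{1+1/(2-\lambda)}\to0$.

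### 4.2 Exponential growth models

Let $\mu_0>0$ and $U(x)=x+r(x)$, where $r$ is Lipschitz and $r(x)=O(1+|x|^\kappa)$ for some $\kappa\in[0,1)$. Then $e^{-2\mu_0T_n}I_n$ has an almost surely positive limit (Dietz and Kutoyants 2003). By (B2), Theorem 4 applies with the rates

$$(e^{\mu_0T_n},\ \sqrt n).$$

The rates in Shimizu (2012a, Sect. 4.4) are $(\sqrt{T_n},h_n^{-1/2})$, under $nh_n^{3/2}=O(1)$.

Our rates persist for $U(x)=x$ and any Lipschitz $V$ bounded above and away from zero, such as $2+\sin x$. Indeed, $e^{-\mu_0t}X_t-X_0$ is an $L^2$-bounded martingale. From the starting point $x$, the limit of $e^{-\mu_0t}X_t$ vanishes with probability $O(x^{-2})$. Since $X$ leaves every bounded interval, the strong Markov property shows that the limit is almost surely non-zero. As $\omega(F(x))^2\asymp hx^2$ for large $|x|$, we get $X\in\mathcal D(e^{2\mu_0T_n})$, and Theorems 1–3 apply.

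### 4.3 Polynomial growth models

Let $\mu_0>0$ and $U(x)=|x|^\kappa$ with $0<\kappa<1$. Almost surely $X_t\sim\{(1-\kappa)\mu_0t\}^{1/(1-\kappa)}$ (Kutoyants 2004, Sect. 3.5). Hence $I_n\sim k_0T_n^\lambda$, where $\lambda=(1+\kappa)/(1-\kappa)$ and $k_0=\{(1-\kappa)\mu_0\}^{\lambda-1}/\lambda$. Condition (B2) holds. Theorem 4 and the martingale central limit theorem give

$$T_n^{\lambda/2}(\hat\mu_n-\mu_0)\xrightarrow{\mathcal D}\mathcal N(0,\sigma_0/k_0),\qquad\sqrt n(\hat\sigma_n-\sigma_0)\xrightarrow{\mathcal D}\mathcal N(0,2\sigma_0^2).$$

Shimizu (2012a, Sect. 4.5) obtains slower rates for both parameters, for small $\kappa$ and under a balance condition.

### 4.4 A model in which the continuous-path rate is unattainable

Put $\langle x\rangle=\sqrt{1+x^2}$, fix $0<\lambda<1/6$, and let

$$U=G',\qquad G(x)=\langle x\rangle^{-3\lambda}\sin\left(\langle x\rangle^{1+\lambda}\right).$$

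Then $U$, $U'$ and $U''$ are bounded. Take $\mu_0=0$ and $X_0=0$, so that $X=\sqrt{\sigma_0}W$. Brownian scaling, the occupation formula and the Riemann–Lebesgue lemma give

$$T_n^{2\lambda-1}I_n\xrightarrow{\mathcal D}\frac{(1+\lambda)^2}2\int_0^1|\sqrt{\sigma_0}W_t|^{-4\lambda}dt .$$

Suppose that $h_nT_n^\lambda\to\infty$, and put $\beta_n=nT_n^{-3\lambda}$. Since $\omega^2\le C\langle x\rangle^{-6\lambda}$, we have $EK_n\le C\beta_n$. Conversely, $\omega^2\ge c\langle x\rangle^{-6\lambda}$ once $\sqrt h|x|^\lambda$ is large. So for each $\epsilon>0$ and large $n$,

$$K_n/\beta_n\ge cn^{-1}\#\{i<n:\epsilon\le|X_{ih}|/\sqrt{T_n}\le1\}.$$

The right side converges in law to $c\operatorname{Leb}\{t\le1:\epsilon\le\sqrt{\sigma_0}|W_t|\le1\}$, which increases to a positive variable as $\epsilon\downarrow0$. Thus $X\in\mathcal D(\beta_n)$. By Theorems 1 and 2, the optimal drift rate is

$$T_n^{1/2-\lambda}\,(h_nT_n^\lambda)^{-1/2}.$$

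This is strictly slower than the order $T_n^{1/2-\lambda}$ of $\sqrt{I_n}$.

## 5 Concluding remarks

On $\mathcal C(L)$, one contrast is rate-optimal in every regime, and it needs neither weights nor knowledge of $\beta_n$. Bound (6) applies even if $K_n$ has no deterministic order.

The results have limitations. The contrast is generally not in closed form, although the series (10) below converges geometrically to the density. The class $\mathcal C(L)$ allows irregular drifts, but it omits some Lipschitz pairs for which $U/V$ is unbounded and $V$ oscillates between different orders of magnitude. Our hypotheses and those of Shimizu (2012a) are therefore not nested. Finally, the proof uses the reversibility of scalar diffusions and does not extend directly to higher dimensions.

## 6 Proofs

Put $\ell=\sqrt h$. The constants $c,C>0$ may change from line to line and depend only on $L$ and $\Theta$. So do the auxiliary constants $\eta,M,J$, which are fixed in this order, and $h_0$, which is chosen last. We write $\varphi(w;\cdot)$ for the centred normal density with variance $w$, and use the same formula for complex $w$.

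### 6.1 Auxiliary results

#### 6.1.1 Transition densities

Consider on $[0,1]$ the equation

$$dZ_t=a(t,Z_t)\,dt+\sqrt{\sigma v(t,Z_t)}\,dW_t, \tag{8}$$

where $a$ is Borel, $v$ is continuous, and

$$|a(t,z)|\le\epsilon(1+|z|),\quad L^{-2}\le v_-\le v\le v_+\le L^2,\quad|v(t,z)-v(t,y)|\le\epsilon|z-y| . \tag{9}$$

Let $(f_1\otimes f_2)(s,z;t,y)=\int_s^t\!\int f_1(s,z;r,w)f_2(r,w;t,y)\,dw\,dr$, and define

$$q^0(s,z;t,y)=\varphi\Big(\sigma\int_s^tv(r,y)dr;\,y-z\Big),$$

$$\mathcal A=\tfrac\sigma2\{v(s,z)-v(s,y)\}\partial_z^2q^0+a(s,z)\partial_zq^0,\qquad q=\sum_{k\ge0}q^0\otimes\mathcal A^{\otimes k}. \tag{10}$$

These formulas make sense for complex $a$ and $\sigma$. Given $\sigma_*\in\Pi$ and a small $\eta>0$, put

$$\tau=t-s,\qquad\bar\varphi_\tau=\varphi((1+\eta)\sigma_*v_+\tau;\cdot),\qquad\mathcal M=\bar\varphi_\tau(y-z)e^{\eta\tau(z^2+y^2)}.$$

**Lemma 1** *For each small $\eta$ there is $\epsilon_0>0$ such that the following hold when $\epsilon\le\epsilon_0$ and $|\sigma-\sigma_*|\le\epsilon_0$.*

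(i) *For $j=0,1$, $\ |\partial_z^jq^0|\le C\tau^{-j/2}\mathcal M$ and $|\partial_z^j(q-q^0)|\le C\epsilon\tau^{-j/2}\mathcal M$.*

(ii) *If $a$ is affine in $\vartheta$ and $v$ does not depend on $\vartheta$, then $q$ is holomorphic in $\vartheta$ on any open set where the conditions hold, and $\partial_\mu q=q\otimes(\partial_\mu a\,\partial_zq)$.*

(iii) *For real $a$ and $\sigma$, $q$ is the continuous transition density of (8), and*

$$q(0,0;1,y)\ge c\exp\{-y^2/(2\sigma_*v_-)-\eta y^2\}.$$

*Proof* For small $\epsilon_0$,

$$|\partial_z^jq^0|\le C\tau^{-j/2}\bar\varphi_\tau(y-z),\qquad|\mathcal A|\le C\epsilon(1+|z|)\tau^{-1/2}\bar\varphi_\tau(y-z).$$

Let $B$ be one plus the maximal modulus of the Brownian bridge from $(s,z)$ to $(t,y)$ associated with $\bar\varphi$. In the $k$th term of (10), the space integrals are bounded by a bridge expectation, and the time integral is a Dirichlet integral. This gives

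$$|\partial_z^j(q^0\otimes\mathcal A^{\otimes k})|\le C(C\epsilon)^k\tau^{-j/2}\bar\varphi_\tau(y-z)\,\frac{E(\tau B^2)^{k/2}}{(k/2)!}.$$

Since $x^{k/2}\le(k/2)!\,e^x$, the last factor is at most $\lambda^{-k/2}Ee^{\lambda\tau B^2}$. For small $\lambda=\lambda(\eta)$, this is at most $C\lambda^{-k/2}e^{\eta\tau(z^2+y^2)}$. So the series converges geometrically when $\epsilon_0$ is small. This proves (i) and continuity, and termwise differentiation gives (ii).

Let the coefficients be real. For $f$ continuous with compact support, apply Itô's formula to $\int q^0(r,Z_r;t,y)f(y)dy$. It shows that the transition law $p$ of (8) satisfies $p=q^0+p\otimes\mathcal A$. The preceding estimate also gives $|\mathcal A^{\otimes k}|\le C(C\epsilon)^k(1+|z|)\tau^{-1/2}\mathcal M$. Hence the remainder after $k$ iterations, tested against $f$, tends to zero, and $p=q$.

For the lower bound, take $R\ge1$ and $m=\lfloor y^2/R^2\rfloor+1$. Consider the intervals $iy/m+[-m^{-1/2},m^{-1/2}]$, $0\le i\le m$. For a step of duration $1/m$ between consecutive intervals we have $\mathcal M\le C_Rq^0$. If $\epsilon_0$ is small in terms of $R$, it follows that

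$$q\ge q^0/2\ge c\sqrt m\exp\{-(|y|/\sqrt m+2)^2/(2\sigma v_-)\},$$

with $c$ independent of $R$. By the Chapman–Kolmogorov equation,

$$q(0,0;1,y)\ge c^m\exp\{-(|y|+2\sqrt m)^2/(2\sigma v_-)\}.$$

Choose $R$ large in terms of $\eta$, and then $\epsilon_0$ small. □

We apply the lemma in two frames. Let $F_0(x)=\int_0^xdz/V_0(z)$ and $\Psi=F_0\circ F^{-1}$, so that $L^{-1}\le\Psi'\le L$. The process $\tilde Y=\Psi(Y)$ has drift $\mu\tilde g+\sigma\tilde b$ and squared diffusion coefficient $\sigma\tilde v$. Here $\tilde b$ is bounded, $\tilde v$ is Lipschitz with values in $[L^{-2},L^2]$, and

$$\tilde g\circ\Psi=\Psi'g,\qquad|\tilde g(y)-\tilde g(z)|\le L(1+|y-z|). \tag{11}$$

In particular, $|g(y)|\le C(1+|g(x)|+|y-x|)$. The function $\bar g(y)=\int_0^1\tilde g(y+z)dz$ is $2L$-Lipschitz, and $|\bar g-\tilde g|\le2L$.

Suppose that $Y_0=x$, and let $\Phi'=\bar g(\Phi)$ with $\Phi(0)=\Psi(x)$.

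*Moving frame.* For $\mu_*\in\Xi$, the process $Z_t=\{\tilde Y_{ht}-\Phi(\mu_*ht)\}/\ell$ has the form (8), with $v(t,z)=\tilde v(\Phi(\mu_*ht)+\ell z)$ and

$$a(t,z)=\ell(\mu\tilde g+\sigma\tilde b)(\Phi(\mu_*ht)+\ell z)-\ell\mu_*\bar g(\Phi(\mu_*ht)).$$

At $\mu=\mu_*$, (9) holds with $\epsilon=C\ell$, whatever $x$ is.

*Fixed frame.* The process $Z_t=(Y_{ht}-x)/\ell$ has $v=v_\pm=1$ and $a(z)=\ell(\mu g+\sigma b)(x+\ell z)$. Here (9) holds with $\epsilon=C\ell(1+|g(x)|)$.

Call $x$ *fast* if $|g(x)|>M$, and *slow* otherwise. Let $M$ be large and $x$ fast. By (11), $g$ has one sign on $[x-1,x+1]$ and is comparable there to $g(x)$. With $\gamma=\ell\bar g(\Psi(x))$, this gives

$$\omega(x)\asymp\ell|g(x)|\asymp|\gamma|. \tag{12}$$

Also $\bar g(\Phi(u))=\bar g(\Phi(0))(1+O(|u|))$ for bounded $u$. Hence, in the moving frame at a fast point,

$$|\gamma^{-1}\partial_\mu a-1|\le C(M^{-1}+h)(1+|z|). \tag{13}$$

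The constants in all estimates at fast points are independent of $M$.

#### 6.1.2 One transition

Put $\Omega(x)=\omega(x)$ at fast points. At slow points put

$$\Omega(x)^2=\min_k\int\{G(x+\ell z)-k\}^2e^{-\eta z^2}dz, \tag{14}$$

so that $c\,\omega\le\Omega\le C\ell$ there. For a given $\vartheta$, let

$$d(x)^2=(\mu-\mu_0)^2\Omega(x)^2+(\sigma-\sigma_0)^2 .$$

**Lemma 2** *The density $p_\vartheta(x,y)$ is positive and smooth in $\vartheta$, and the score $(S_\mu,S_\sigma)=\nabla_\vartheta\log p_\vartheta(x,\cdot)$ is centred under $p_\vartheta(x,\cdot)$. There is $\delta\in(0,1]$ such that, with $\nu=2+\delta$, for all $x$ and all $\vartheta\in\Theta$,*

$$E_\vartheta S_\mu^2\le C\Omega^2,\qquad E_\vartheta|S_\mu|^\nu\le C(\Omega^2+\Omega^\nu),\qquad E_\vartheta|S_\sigma|^\nu\le C. \tag{15}$$

*If $d+|\vartheta-\vartheta_0|\le c$, then*

$$\left\|\sqrt{p_\vartheta}-\sqrt{p_{\vartheta_0}}-(\vartheta-\vartheta_0)^\top\nabla\sqrt{p_{\vartheta_0}}\right\|_{L^2(dy)}\le Cd\,(d+|\vartheta-\vartheta_0|)^\delta . \tag{16}$$

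*Proof* Fix $\vartheta_*\in\Theta$. The assertions are invariant under changes of the variable $y$, so we may use either frame.

*Fast points.* Use the moving frame of $\mu_*$ and the coordinates $\xi=(\gamma(\mu-\mu_*),\sigma-\sigma_*)$. Write $q_\xi(y)=q(0,0;1,y)$. By (13) and Lemma 1, $q_\xi$ is holomorphic and bounded by $Ce^{-cy^2}$ on a complex ball of fixed radius. On a smaller ball, its first two derivatives obey the same bound by Cauchy's estimate. For real $\xi$, we also have $q_\xi\ge ce^{-Cy^2}$.

For real $\xi$ near zero and $0\le t\le c$, positivity and Taylor's formula give

$$0\le q_\xi-t|\nabla q_\xi|+Ct^2e^{-cy^2}.$$

Taking $t$ to be a small multiple of $(q_\xi e^{cy^2})^{1/2}$ yields Glaeser's inequality $|\nabla q_\xi|^2\le Cq_\xi e^{-cy^2}$. The lower bound on $q_\xi$ gives $|\nabla\log q_\xi|+|\nabla^2\sqrt{q_\xi}|\le Ce^{Cy^2}$. Consequently

$$|\nabla\log q_\xi|^{2+\delta}q_\xi\le Ce^{-(c-C\delta)y^2},\qquad|\nabla\sqrt{q_\xi}-\nabla\sqrt{q_0}|\le C\min\{e^{-cy^2},|\xi|e^{Cy^2}\}.$$

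For small $\delta$, the first bound is integrable and the second has $L^2$ norm $O(|\xi|^\delta)$. Together with (12), this proves (15) and (16).

*Slow points.* Use the fixed frame, with $\vartheta$ in a complex ball of fixed radius about $\vartheta_*$, and write $q_t(z,y)=q(0,z;t,y)$. Multiplying $\vartheta$ by a constant is a time change, so $t\partial_tq_t=(\mu\partial_\mu+\sigma\partial_\sigma)q_t$. Lemma 1 and Cauchy's estimate give

$$|q_t|+\sqrt t|\partial_zq_t|+t|\partial_tq_t|\le C\bar\varphi_t(y-z)e^{\eta(z^2+y^2)}. \tag{17}$$

Let $f(z)=G(x+\ell z)-k$, where $k$ is the minimizer in (14). Then $\partial_\mu a=f'$. Put

$$m(z)=\exp\Big(\frac2\sigma\int_0^za\Big),\qquad\psi_s(z)=q_s(z,0),\qquad u_s(z)=q_{1-s}(z,y).$$

Primes and dots denote derivatives in $z$ and $s$.

Let $\vartheta$ first be real. A scalar diffusion is symmetric with respect to its speed measure, so $q_s(0,z)=m(z)\psi_s(z)$. The identity $q=q^0+q^0\otimes(a\partial_zq)$ gives the backward equation $(mu')'=-\frac2\sigma m\dot u$ in the sense of distributions. In particular, $mu'$ is locally Lipschitz. Lemma 1(ii) and integration by parts give

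$$\partial_\mu q_1(0,y)=\int_0^1\!\!\int f'\psi\,mu'\,dz\,ds=\int_0^1\!\!\int fm\Big(\frac2\sigma\psi\dot u-\psi'u'\Big)dz\,ds .$$

Insert the identity $\psi\dot u=\partial_s(s\psi u)+(1-s)\psi\dot u-\psi u-s\dot\psi u$. The measure $m\psi_su_s\,dz$ has mass $q_1(0,y)$. By (17), it concentrates at $y$ as $s\uparrow1$ and at $0$ as $s\downarrow0$. Therefore

$$\partial_\mu q_1(0,y)=\frac2\sigma f(y)q_1(0,y)+\int_0^1\!\!\int fm\Big[\frac2\sigma\{(1-s)\psi\dot u-\psi u-s\dot\psi u\}-\psi'u'\Big]dz\,ds. \tag{18}$$

For real or complex $\vartheta$, we have $|m|\le Ce^{\eta z^2}$ when $h_0$ is small. By (17), the integrand in (18) is bounded by

$$C|f(z)|\{s(1-s)\}^{-1/2}e^{3\eta z^2+\eta y^2}\,\bar\varphi_1(y)\,\bar\varphi_{s(1-s)}(z-sy).$$

By the Cauchy–Schwarz inequality and (14), its integral in $z$ is at most $C\Omega\{s(1-s)\}^{-3/4}e^{8\eta y^2}\bar\varphi_1(y)$, which is integrable in $s$. So (18) extends to complex $\vartheta$ by analytic continuation, and

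$$|\partial_\mu q_1(0,y)|\le Cw(y)e^{8\eta y^2}\bar\varphi_1(y),\qquad w=|f|+\Omega .$$

Now apply Cauchy's estimate and Lemma 1(iii) with $v_\pm=1$. For real $\vartheta$ near $\vartheta_*$, every $\vartheta$-derivative of $q_1(0,y)$ of order at most two is bounded by $Ce^{C_0\eta y^2}q_1(0,y)$. There is an extra factor $w(y)$ if at least one derivative is in $\mu$. The constant $C_0$ depends only on $\Pi$.

We have $w\le C(1+y^2)$ and $\int w^2e^{-\eta y^2}dy\le C\Omega^2$. If $\eta$ is small, it follows that $E_\vartheta|S_\mu|^j\le C\Omega^2$ and $E_\vartheta|S_\sigma|^j\le C$ for $2\le j\le3$. It also follows that $\|\partial_\mu\nabla\sqrt q\|_2\le C\Omega$ and $\|\partial_\sigma^2\sqrt q\|_2\le C$. These bounds give (15) and (16).

In both cases the Gaussian bounds allow differentiation under $\int dy$, so the score is centred. □

Let $\mathcal P$ be the transition operator of $(Y_{ih})$ under $\vartheta_0$, and put

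$$H(x)=1-\int\sqrt{p_\vartheta(x,y)p_{\vartheta_0}(x,y)}\,dy,\qquad\mathcal H=-\log(1-H).$$

Recall that $\mathcal H\ge H\ge\|p_\vartheta-p_{\vartheta_0}\|_1^2/8$.

**Lemma 3** *There is an integer $J$ such that, at slow points,*

$$\Omega^2\le C\,\mathcal P^J(1\wedge\omega^2), \tag{19}$$

*and, at all points and for all $\vartheta\in\Theta$,*

$$d^2\le C(\mathcal H+\mathcal P^JH+\mathcal P^{J+1}H). \tag{20}$$

*Proof* *Step 1: $\mathcal H\ge cd^2$ at fast points.* Use the moving frame and the coordinates $\xi$ with $\vartheta_*=\vartheta_0$, so that $|\xi|\asymp d$. Put $\bar v=\int_0^1v(t,0)dt$ and $\hat q=\varphi(\sigma\int_s^tv(r,0)dr;y-z)$. At $\mu=\mu_0$ and for complex $\sigma$ near $\sigma_0$, Lemma 1(i) and the Lipschitz bound on $v$ give

$$|\partial_z^j(q-\hat q)|\le C\ell(1+|y|)\tau^{-j/2}\mathcal M,\qquad j=0,1. \tag{21}$$

For the derivative in $\sigma$, apply Cauchy's estimate to (21). For the derivative in $\mu$, insert (13) and (21) into Lemma 1(ii). This yields, in $L^1(dy)$,

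$$\nabla q_\xi\big|_{\xi=0}=(-\partial_y,\partial_\sigma)\varphi(\sigma\bar v;y)\big|_{\sigma=\sigma_0}+O(M^{-1}+\ell).$$

The two leading components are odd and even in $y$ respectively, and their norms are bounded below. The Taylor remainder is $O(|\xi|^2)$ in $L^1$. Fix $M$ large. Then $\|q_\xi-q_0\|_1\ge c|\xi|$ for $|\xi|\le d_0$, where $d_0>0$ is a constant.

For larger $\xi$, view each law in its own moving frame. The two frames differ by

$$\{\Phi(\mu ht)-\Phi(\mu_0ht)\}/\ell=t\xi_1(1+O(h)).$$

The Gaussian upper bounds give $1-H\le Ce^{-c\xi_1^2}$. Since $\xi_2$ is bounded, $\mathcal H\ge c|\xi|^2$ for $|\xi|\ge d_1$, where $d_1$ is another constant.

For $d_0\le|\xi|\le d_1$, apply (21) in each frame. The two laws are then within $O(\ell)$ in total variation of $\mathcal N(0,\sigma_0\bar v)$ and $\mathcal N(\xi_1,\sigma\bar v)$. The distance between these normal laws is bounded below, so $H\ge c$ when $h_0$ is small.

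*Step 2.* Put $\alpha=\mu/\sigma-\mu_0/\sigma_0$. We claim that, at all points,

$$\alpha^2(1\wedge\omega^2)\le C(H+\mathcal PH). \tag{22}$$

At a fast point, the left side is at most $C(1\wedge d^2)\le CH$ by Step 1.

Let $x$ be slow, and put $B=[x-\ell,x+\ell]$. In the fixed frame, Lemma 1 shows that $p_\vartheta\asymp p_{\vartheta_0}\asymp1/\ell$ on $B\times B$. Symmetry with respect to the speed measure gives

$$\frac{p_\vartheta(y,z)}{p_\vartheta(z,y)}=\exp\Big\{\frac{2\mu}\sigma(G(z)-G(y))+2\int_y^zb\Big\},$$

and hence

$$2\alpha\{G(z)-G(y)\}=\log\frac{p_\vartheta}{p_{\vartheta_0}}(y,z)-\log\frac{p_\vartheta}{p_{\vartheta_0}}(z,y).$$

On $B\times B$ we have $\log^2(p_\vartheta/p_{\vartheta_0})\le C\ell(\sqrt{p_\vartheta}-\sqrt{p_{\vartheta_0}})^2$. Squaring and integrating over $B\times B$ gives

$$\alpha^2\ell^2\omega(x)^2\le C\ell\int_BH(y)\,dy\le C\ell^2\,\mathcal PH(x),$$

which proves (22).

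*Step 3: proof of (19).* Let $x$ be slow and $t\in[0,1]$. For $k\in\mathbb Z$, let $m_k$ be the mean of $G(x+\ell\,\cdot)$ over $[t+k-1,t+k+1]$, and put $o_k=\omega(x+\ell(t+k))$. Consecutive intervals overlap in a unit interval, so $|m_{k+1}-m_k|\le o_k+o_{k+1}$. Hence

$$\int_{t+k-1}^{t+k+1}\{G(x+\ell z)-m_0\}^2dz\le C(1+|k|)\sum_{|j|\le|k|}o_j^2 .$$

Multiply by $e^{-\eta k^2/2}$, sum over $k$ and integrate over $t$. Since $\omega(x+\ell z)^2\le C(1+z^2)$, we obtain

$$\Omega(x)^2\le C\int e^{-\eta z^2/8}\omega(x+\ell z)^2dz\le C\int e^{-\eta z^2/9}(1\wedge\omega^2)(x+\ell z)\,dz .$$

Apply Lemma 1(iii) in the fixed frame with step $Jh$. The density of $(Y_{Jh}-x)/\ell$ is at least $cJ^{-1/2}e^{-Cz^2/J}$. Choosing $J$ large proves (19).

*Step 4: proof of (20).* By Step 1 we may take $x$ slow. In the fixed frame, Lemma 1(i) and Cauchy's estimate give $\|\partial_\sigma\{q_1(0,\cdot)-\varphi(\sigma;\cdot)\}\|_1\le C\ell$ throughout $\Theta$. By (15), $\|\partial_\mu q_1(0,\cdot)\|_1\le C\Omega$. Therefore

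$$\sqrt{8H}\ge c|\sigma-\sigma_0|-C|\mu-\mu_0|\Omega .$$

Now $|\mu-\mu_0|\le C(|\alpha|+|\sigma-\sigma_0|)$ and $\Omega\le C\ell$. For small $h_0$, it follows that $d^2\le C(H+\alpha^2\Omega^2)$. Combine this with (19) and (22). □

#### 6.1.3 The whole sample

**Lemma 4** *Let $f:\mathbb R\to[0,1]$ be Borel, $j\ge1$ and $0\le t\le1/(2j)$. Then*

$$E\exp\Big\{t\sum_i(\mathcal P^jf-2f)_i\Big\}\le2 .$$

*Proof* On $[0,1]$ we have $e^{-x}\le1-x/2$, so $E[e^{-f_{i+j}}\mid Y_{ih}]\le e^{-(\mathcal P^jf)_i/2}$. Let $\Sigma_r$ be the sum of $\frac12(\mathcal P^jf)_i-f_{i+j}$ over $0\le i<n-j$ with $i\equiv r\pmod j$. Successive conditioning gives $Ee^{\Sigma_r}\le1$. Moreover,

$$\frac1{2j}\sum_i(\mathcal P^jf-2f)_i\le\frac12+\frac1j\sum_{r=0}^{j-1}\Sigma_r .$$

Convexity proves the claim for $t=1/(2j)$, and Jensen's inequality extends it to smaller $t$. □

By (19), Lemma 4 and Markov's inequality,

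$$P\Big\{\sum_i\Omega_i^2>C(K_n+r)\Big\}\le2e^{-r}. \tag{23}$$

By (20) and $H\le\mathcal H$, for small $t>0$ there is $c>0$ with

$$cd^2-\mathcal H\le t(\mathcal P^JH-2H)+t(\mathcal P^{J+1}H-2H).$$

Lemma 4 and the Cauchy–Schwarz inequality then give $E\exp\sum_i(cd_i^2-\mathcal H_i)\le2$. Successive conditioning gives $E[\mathbb L_n(\vartheta)^{1/2}\exp\sum_i\mathcal H_i]=1$. Combine these two bounds by Hölder's inequality with exponents $\nu/\delta$ and $\nu/2$. Since $\mathcal H\ge0$, $2/\delta\ge1$ and $\sum_id_i^2\ge c\mathcal R_n(\vartheta)$, we obtain

$$E\left[\mathbb L_n(\vartheta)^{1/\nu}e^{c\mathcal R_n(\vartheta)}\right]\le2,\qquad\vartheta\in\Theta. \tag{24}$$

Given $\beta\ge1$, use the coordinate $u=(\sqrt\beta(\mu-\mu_0),\sqrt n(\sigma-\sigma_0))$. It ranges over a rectangle $\mathbb U$ whose sides are at least as long as those of $\Theta$.

For $R\ge1$, let $\mathbb L^R(u)$ be the product of those factors of $\mathbb L_n$ whose index $i$ satisfies $\sum_{j\le i}\Omega_j^2\le R\beta$. This selection is predictable. So $\mathbb L^R(u)$ is the density of a law $P^u$ under which the selected steps have parameter $\vartheta$ and the others have parameter $\vartheta_0$. Under $P^u$, the selected scores are martingale differences. The Burkholder–Rosenthal inequality and (15) give, with $\zeta=(\mathbb L^R)^{1/\nu}$,

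$$\nu^\nu E|\nabla\zeta(u)|^\nu=E^u|\nabla\log\mathbb L^R(u)|^\nu\le CR^{\nu/2},\qquad u\in\mathbb U. \tag{25}$$

**Proposition 1** *For $\beta\ge1$ and $r>0$,*

$$P\left\{\beta\le1+K_n\le2\beta,\ \ \mathbb L_n(\vartheta)\ge e^{-1}\text{ for some $\vartheta\in\Theta$ with }\mathcal R_n(\vartheta)\ge r\right\}\le Ce^{-cr}.$$

*Proof* We may assume $r\ge1$. Take $R=C'r$ with $C'$ large. By (23), at the cost of $2e^{-r}$ we may work on the event

$$\mathcal G=\Big\{\beta\le1+K_n\le2\beta,\ \sum_i\Omega_i^2\le R\beta\Big\}.$$

On $\mathcal G$ we have $\mathbb L^R=\mathbb L_n$ and $|u|^2-C\le\mathcal R_n\le2|u|^2$. So (24) gives $E[\zeta(u);\mathcal G]\le Ce^{-c|u|^2}$.

On a square $Q\subset\mathbb U$ of side $\varrho$, Morrey's inequality reads

$$\sup_Q\zeta\le\varrho^{-2}\int_Q\zeta+C\Big(\varrho^{\delta}\int_Q|\nabla\zeta|^\nu\Big)^{1/\nu}.$$

Let $\varrho\le c$. Every $u\in\mathbb U$ with $k\le|u|<k+1$ lies in such a square contained in $\{k-1\le|u|\le k+2\}$. Enlarge both integrals to the part of $\mathbb U$ in this annulus. Markov's inequality and (25) then give

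$$P\Big\{\mathcal G,\ \sup_{k\le|u|<k+1}\zeta>\tfrac12\Big\}\le C(k+1)\left(\varrho^{-2}e^{-c_1k^2}+\varrho^\delta R^{\nu/2}\right)$$

for some $c_1>0$. Take $\varrho=ce^{-c_1k^2/\nu}$, and sum over $k\ge\lfloor\sqrt{r/2}\rfloor$. The sum is at most $Ce^{-cr}$. Since $e^{-1/\nu}>1/2$, the proposition follows. □

### 6.2 Proofs of main results

#### 6.2.1 Proof of Theorem 1

Since $\mathbb L_n(\hat\vartheta_n)\ge1$, Proposition 1 gives (5). For (6), apply (5) with $\beta=2^k$ and with $r+C\log\log(2+2^k)$ in place of $r$, and sum over $k\ge0$. The series converges when $C$ is large.

If $X\in\mathcal D(\beta_n)$, then with probability arbitrarily close to one, $1+K_n$ lies in a bounded number of dyadic intervals around $\beta_n$. So (5) makes $\mathcal R_n(\hat\vartheta_n)$ tight, and the last assertion follows. □

#### 6.2.2 Proof of Theorem 2

By (23), there is a constant $R$ with $P(\sum_i\Omega_i^2\le R\beta)\ge3/8$. On this event $\mathbb L^R=\mathbb L_n$. Let $u$ correspond to $\vartheta_1$. If $c$ is small, (25) gives

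$$E|\mathbb L^R(u)-1|\le|u|\int_0^1E^{tu}|\nabla\log\mathbb L^R(tu)|\,dt\le C|u|\le\tfrac18 .$$

Hence $E[1\wedge\mathbb L_n(\vartheta_1)]\ge1/4$. So the two error probabilities of any test between $\vartheta_0$ and $\vartheta_1$ add up to at least $1/4$. Apply this to the test that selects the value nearer to the estimator. □

#### 6.2.3 Proof of Theorem 3

By (23), $\sum_i\Omega_i^2=O_P(\beta_n)$. So $\Gamma_n=O_P(1)$ by (15), and $\Delta_n=O_P(1)$ by Lenglart's inequality. We next show that

$$\max_{i<n}\Omega_i^2=o_P(\beta_n). \tag{26}$$

Put $\Lambda=\ell(1+|g|)$, so that $\Omega\le C\Lambda$. Fix an integer $m$. For $mh\le1$ and any starting point, Gronwall's lemma gives

$$E\sup_{t\le mh}|\tilde Y_t-\tilde Y_0|\le C\sqrt{mh}\,(1+|\tilde g(\tilde Y_0)|).$$

By (11), the numbers $\Lambda_0,\dots,\Lambda_{m-1}$ are therefore within a factor $C$ of one another with probability tending to one, uniformly in the starting point. This $C$ does not depend on $m$.

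Apply this fact at the stopping time $(n-m)\wedge\min\{i:\Lambda_i^2>\epsilon\beta_n\}$. On the event $\{\max_{i<n}\Lambda_i^2>\epsilon\beta_n\}$, apart from probability $o(1)$, there are $m$ indices $i<n$ with $\Lambda_i^2\ge c\epsilon\beta_n$. For large $n$ the corresponding points are fast, so $K_n\ge cm\epsilon\beta_n$ by (12). As $m$ is arbitrary and $K_n/\beta_n$ is tight, (26) follows.

Fix $u$ and let $\vartheta=\vartheta_0+D_n^{-1}u$. Put

$$a_i=\sqrt{p_\vartheta/p_{\vartheta_0}}\,(Y_{ih},Y_{(i+1)h})-1,\qquad a_i^0=\tfrac12u^\top D_n^{-1}S_{(i)},$$

and let $E_i$ denote conditional expectation at time $ih$. By (15), (16) and (26),

$$\sum_iE_i(a_i-a_i^0)^2\xrightarrow{P}0,\qquad\sum_iE_i|a_i^0|^\nu\xrightarrow{P}0 .$$

Also $E_ia_i^0=0$, $E_ia_i=-\frac12E_ia_i^2$ and $\sum_iE_i(a_i^0)^2=\frac14u^\top\Gamma_nu$. By Lenglart's inequality and the conditional Lyapunov condition above, $\max_i|a_i|=o_P(1)$ and

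$$\sum_ia_i=\tfrac12u^\top\Delta_n-\tfrac18u^\top\Gamma_nu+o_P(1),\qquad\sum_ia_i^2=\tfrac14u^\top\Gamma_nu+o_P(1).$$

Expanding $2\sum_i\log(1+a_i)$ proves (7) for fixed $u$. By (23), (25) and Morrey's inequality, the Hölder seminorm of order $\delta/\nu$ of $u\mapsto\mathbb L_n^{1/\nu}$ is $O_P(1)$ on compact sets. Since $\Delta_n$ and $\Gamma_n$ are $O_P(1)$, (7) is uniform on such sets.

Let $\epsilon>0$. By Proposition 1 there is $t$ such that, for large $n$ and with probability at least $1-\epsilon$, $\log\mathbb L_n<-1$ on the circle $|u|=t$. Adding (7) at $u$ and $-u$ gives $u^\top\Gamma_nu\ge2+o_P(1)$ on that circle. Hence $\Gamma_n^{-1}=O_P(1)$.

Finally, $\hat u=D_n(\hat\vartheta_n-\vartheta_0)$ and $u^*=\Gamma_n^{-1}\Delta_n$ are both $O_P(1)$. As $\vartheta_0$ is interior, $u^*\in\mathbb U$ with probability tending to one. Comparing (7) at these two points gives $(\hat u-u^*)^\top\Gamma_n(\hat u-u^*)\le o_P(1)$, so $\hat u-u^*=o_P(1)$. □

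#### 6.2.4 Proof of Theorem 4

Let $e(x)=E[\int_0^h\{g(Y_t)-g(x)\}^2dt\mid Y_0=x]$. Proposition 2 in Appendix A shows that

$$\sum_ie_i=o_P(\beta_n),\qquad h\sum_ig_i^2=I_n+o_P(\beta_n),\qquad K_n=I_n+o_P(\beta_n). \tag{27}$$

Thus Theorem 3 applies, and it remains to identify $\Delta_n$ and $\Gamma_n$.

Start from $x$ and use the moving frame of $\mu_0$. Since $V_0=V$, we have $v=1$ and may take $v_\pm=1$. With $N=W_h/\ell$, we have $Z_1=\sqrt{\sigma_0}N+O(\ell)$ in $L^4$, uniformly in $x$.

By Lemma 1(i) and Cauchy's estimate, $q(0,0;1,y)-\varphi(\sigma;y)$ and its $\sigma$-derivative are $O(\ell)e^{\eta y^2}\bar\varphi_1(y)$. With Lemma 1(iii), this gives $S_\sigma=(Z_1^2/\sigma_0-1)/(2\sigma_0)+O(\ell)$ in $L^2$. Hence

$$E\left|S_\sigma-\frac{N^2-1}{2\sigma_0}\right|^2\le Ch. \tag{28}$$

Differentiating Girsanov's formula shows that $S_\mu=E[S^c\mid Y_h]$, where $S^c=\sigma_0^{-1/2}\int_0^hg(Y_t)dW_t$. So $S_\mu$ is at least as close to $S^c$ in $L^2$ as $\ell g(x)Z_1/\sigma_0$, which is a function of $Y_h$. Therefore

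$$E|S_\mu-S^c|^2+E|S_\mu-\sigma_0^{-1/2}\ell g(x)N|^2\le C\{e(x)+h^2g(x)^2\}. \tag{29}$$

Since $EN(N^2-1)=0$, (27)–(29) give the stated form of $\Gamma_n$. The approximation errors are martingale differences. With $N_i=(W_{(i+1)h}-W_{ih})/\ell$, Lenglart's inequality thus gives

$$\Delta_n=\left(\frac1{\sqrt{\sigma_0\beta_n}}\int_0^{T_n}g(Y_t)dW_t,\ \ \frac1{2\sigma_0\sqrt n}\sum_i(N_i^2-1)\right)^{\!\top}+o_P(1).$$

The conclusions follow from Theorem 3, (3) and the central limit theorem. □

## Appendix A: A law of large numbers

**Proposition 2** *Under the assumptions of Theorem 4, (27) holds.*

*Proof* Constants in this proof may depend on $g$. Put

$$\chi(x)=\int\{g(x+\ell z)-g(x)\}^2e^{-|z|}dz,$$

which is bounded by (11).

*Step 1.* We show that, for every $\epsilon>0$,

$$h\sum_i(\chi_i-\epsilon g_i^2)_+=o_P(\beta_n). \tag{30}$$

Under (B1) this is immediate, because $\sup\chi\to0$.

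Under (B2), let $\epsilon<1/4$. Choose $R\ge1$ such that $|g(y+z)/g(y)-1|\le\epsilon$ for $|y|\ge R$ and $|z|\le1/R$. Iterating this bound gives $|g(x)|\ge ce^{-C|x|}$ for $|x|\ge R$, and

$$|g(x+\ell z)/g(x)-1|\le(1+\epsilon)^{1+R\ell|z|}-1\qquad\text{for }|x|\ge2R,\ \ \ell|z|\le|x|/2 .$$

The remaining values of $z$ contribute at most $Ce^{-|x|/(4\ell)}$ to $\chi(x)$. So for small $h$ we have $\chi\le4\epsilon^2g^2\le\epsilon g^2$ outside $B=[-2R,2R]$.

On $B$, continuity of translations in $L^2_{\rm loc}$ gives $\int_B\chi\to0$. Choose $t_0\le1$ so small that Lemma 1 applies in the fixed frame to all steps $t\le t_0$ and all starting points in $B$. Cover the visits of $(Y_{ih})$ to $B$ by disjoint blocks of $\lfloor t_0/h\rfloor$ consecutive indices, each block starting at the first visit not yet covered.

From a point of $B$, the density of $Y_t$ is at most $Ct^{-1/2}$ for $t\le t_0$. So the contribution of one block to $h\sum_i(\chi1_B)_i$ has conditional mean at most $C(h+\int_B\chi)=o(1)$.

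The integral of $1\wedge g(Y_t)^2$ over the first $t_0/2$ time units of a block lies in $[0,1]$. By Lemma 1(iii), its conditional mean is at least some $c>0$. The sum of these integrals over the blocks starting before index $n$ is at most $I_n+1$. By the exponential supermartingale used in Lemma 4, the number of such blocks is $O_P(\beta_n)$. Lenglart's inequality now gives $h\sum_i(\chi1_B)_i=o_P(\beta_n)$, which proves (30).

*Step 2.* We have

$$e\le Ch(\chi+\ell g^2),\qquad(\omega-\ell|g|)^2\le Ch\chi. \tag{31}$$

The second bound follows from (4) by subtracting the linear function $\ell g(x)z$ from $G(x+\ell z)$. For the first, if $|g(x)|\le h^{-1/4}$, then Lemma 1(i) in the fixed frame gives $e\le Ch\chi$. Otherwise, (11) and Gronwall's lemma give $e\le Ch(1+h^2g^2)\le Ch\ell g^2$.

*Step 3.* Choose $\epsilon_n\to0$ so slowly that (30) holds with $\epsilon=\epsilon_n$. Put

$$A_n=h\sum_ig_i^2,\qquad\mathcal E_i=\int_{ih}^{(i+1)h}\{g(Y_t)-g_i\}^2dt .$$

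For fixed $R$, choose adapted weights $w_i\in[0,1]$ with $h\sum_iw_ig_i^2=A_n\wedge R\beta_n$. By (30) and (31), $\sum_iw_ie_i=o_P(\beta_n)$. Lenglart's inequality gives $\sum_iw_i\mathcal E_i=o_P(\beta_n)$, and hence

$$A_n\wedge R\beta_n\le2I_n+o_P(\beta_n).$$

Since $R$ is arbitrary, $A_n=O_P(\beta_n)$. By (30), (31) and Lenglart's inequality again, $h\sum_i\chi_i$, $\sum_ie_i$ and $\sum_i\mathcal E_i$ are all $o_P(\beta_n)$. Finally,

$$(\sqrt{A_n}-\sqrt{I_n})^2\le\sum_i\mathcal E_i,\qquad(\sqrt{K_n}-\sqrt{A_n})^2\le Ch\sum_i\chi_i ,$$

and (27) follows. □
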